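\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\interior}{int}

\title{A Short Proof of the Localization Principle\\ for Linear Penalty Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article we give a short proof of a theorem of Dolgopolik: in a finite dimensional space, a lower semicontinuous
linear penalty function is globally exact if and only if it is non-degenerate and locally exact at every globally
optimal solution. The proof uses one increasing open cover, and needs nothing about the convergence of the penalty
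method. The same cover yields three related criteria of exactness.
\end{abstract}

\section{Introduction}

Exact penalty functions, which go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, allow one to remove
constraints from an optimization problem without changing its solutions. Error bounds and constraint qualifications
usually provide exactness only near a given solution, so one needs a way to pass from local exactness to global
exactness. For problems on compact sets such a passage can be found in the work of Di Pillo and Grippo
\cite{DiPilloGrippo}. Dolgopolik \cite[Theorem~3.10]{Dolg} obtained a complete answer for linear penalty functions in
finite dimensions, which he later named \textit{the localization principle}. Its extensions are studied in
\cite{DolgUnified, DolgVector, DolgWellPosed}.

The proofs of this theorem that we know rest on a convergence analysis of the penalty method. One shows that the
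objective function is monotone along global minimizers of the penalty function, deduces that the penalty term tends to
zero along them, extracts a convergent subsequence, and proves that its limit is feasible and then that it is optimal.
Only after that is local exactness applied. This is the route of \cite[Propositions~3.1, 3.5 and Theorem~3.10]{Dolg},
\cite[Theorems~3.1 and 4.1]{DolgUnified} and \cite[Lemma~3 and Theorem~2]{DolgVector}. The related results
\cite[Proposition~2.1]{LiuBiPan} and \cite[Theorem~4.1]{JiaoPhamTuyen} are also proved by identifying a limit point
with an optimal solution.

Our goal is to show that this whole analysis can be omitted. Local exactness says that the penalty function, with
a large parameter, is no less than the optimal value near an optimal solution. Near any other point, feasible or not,
the same inequality holds automatically. Hence it holds on every compact set, and it remains to evaluate it at a single
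global minimizer.

Section~\ref{SectPrelim} contains the definitions. In Section~\ref{SectGlobal} we prove the localization principle
(Theorem~\ref{ThMain}) under its original assumptions, and then obtain Theorems~3.7, 3.17 and 3.18 of \cite{Dolg} from
the same cover. No result from the literature on penalty functions is used without proof.

All four theorems are due to Dolgopolik; our contribution is only the proof. The closest earlier argument is his proof
of \cite[Theorem~3.17]{Dolg}. It takes a finite cover of a compact set of optimal solutions, adds a neighbourhood of
the non-optimal feasible points, uses compactness again to bound the penalty term away from zero on what is left, and
ends with a separate exactness lemma. Here infeasible points are put into the cover too, and these stages collapse into
one. The device of an increasing open cover is borrowed from the standard proof of Dini's theorem
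(cf.~\cite[Theorem~7.13]{Rudin}).

\section{Exactness of Penalty Functions}
\label{SectPrelim}

In this section we recall the setting of \cite{Dolg}. Let $M$ and $A$ be subsets of a topological space $X$, and let
$f \colon X \to \mathbb{R} \cup \{ +\infty \}$. Consider the problem
$$
  \min f(x) \quad \text{subject to} \quad x \in \Omega := M \cap A. \eqno (\mathcal{P})
$$
As in \cite[Section~3]{Dolg}, its optimal value $f^*$ is assumed to be finite, and the set $\Omega^*$ of its globally
optimal solutions is assumed to be nonempty. Given a function $\varphi \colon X \to [0, +\infty)$ whose zero set is
$M$, define \textit{the linear penalty function}
$$
  F_{\lambda} = f + \lambda \varphi, \quad \lambda \ge 0.
$$
It is nondecreasing in $\lambda$ and coincides with $f$ on $\Omega$. The set $A$ always carries the induced topology,
and lower semicontinuity (l.s.c.) refers to restrictions of functions to $A$.

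\begin{definition}
The function $F_{\lambda}$ is \textit{exact at a point} $x^* \in \Omega^*$, if $x^*$ is a local minimizer of
$F_{\lambda}$ on $A$ for some $\lambda \ge 0$. It is (globally) \textit{exact}, if for all sufficiently large $\lambda$
the set of its global minimizers on $A$ equals $\Omega^*$.
\end{definition}

\begin{definition}
Let $X$ be a normed space. The function $F_{\lambda}$ is \textit{non-degenerate}, if there is a closed ball that
contains, for every sufficiently large $\lambda$, a global minimizer of $F_{\lambda}$ on $A$.
\end{definition}

The following restatement of exactness is well known (see, e.g., \cite[Corollary~3.3]{Dolg}).

\begin{proposition} \label{PrpValue}
The function $F_{\lambda}$ is exact if and only if $F_{\mu} \ge f^*$ on $A$ for some $\mu \ge 0$.
\end{proposition}

\begin{proof}
If a point of $\Omega^*$ minimizes $F_{\mu}$ on $A$, then $F_{\mu} \ge f^*$ on $A$. Conversely, this inequality gives
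$F_{\lambda}(x) = F_{\mu}(x) + (\lambda - \mu) \varphi(x) \ge f^*$ for all $\lambda > \mu$ and $x \in A$. Equality holds
precisely when $\varphi(x) = 0$ and $f(x) = f^*$, that is, on the nonempty set $\Omega^*$.
\end{proof}

\section{From Local to Global Exactness}
\label{SectGlobal}

All results of this section come from the sets
$$
  U_n = \interior_A \big\{ x \in A \bigm| F_n(x) \ge f^* \big\}, \quad n = 1, 2, \ldots,
$$
where $\interior_A$ denotes the interior in $A$. They are open in $A$, and $U_n \subset U_{n + 1}$.

\subsection{Exact Penalization in the Finite Dimensional Case}

\begin{lemma} \label{LemmaCover}
Let $f$ and $\varphi$ be l.s.c. on $A$, and let $F_{\lambda}$ be exact at every point of $\Omega^*$. Then for any
compact set $K \subset A$ one has $F_n \ge f^*$ on $K$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
Let $x \in A$. If $x \in \Omega^*$, then by local exactness $F_n \ge F_n(x) = f^*$ near $x$ for some $n$, so
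$x \in U_n$. If $x \notin \Omega^*$, then $\varphi(x) > 0$ or $f(x) > f^*$, and in either case $F_n(x) > f^*$ for some
$n$. Since $F_n$ is l.s.c., again $x \in U_n$. Thus the increasing open sets $U_n$ cover $A$, and by compactness
$K \subset U_n$ for all large $n$.
\end{proof}

\begin{theorem}[localization principle; {\cite[Theorem~3.10]{Dolg}}] \label{ThMain}
Suppose that $A$ is a closed subset of a finite dimensional normed space, and that $f$ and $\varphi$ are l.s.c. on $A$.
Then $F_{\lambda}$ is exact if and only if it is non-degenerate and exact at every point of $\Omega^*$.
\end{theorem}

\begin{proof}
Necessity. Each $x^* \in \Omega^*$ is a global, hence a local, minimizer of $F_{\lambda}$ on $A$ for all large
$\lambda$. Any closed ball containing such a point shows that $F_{\lambda}$ is non-degenerate.

Sufficiency. Let $B$ be the ball from the definition of non-degeneracy. The set $K = A \cap B$ is compact. For large
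$n$ it contains a global minimizer of $F_n$ on $A$, while $F_n \ge f^*$ on $K$ by Lemma~\ref{LemmaCover}. Therefore
$F_n \ge f^*$ on $A$, and $F_{\lambda}$ is exact by Proposition~\ref{PrpValue}.
\end{proof}

\begin{remark}
The assumptions on $X$ and $A$ serve only to make $K$ compact. So the proof also gives the extension to topological
spaces mentioned after \cite[Theorem~3.10]{Dolg}: in place of non-degeneracy, it is enough that one compact subset of
$A$ contain global minimizers of $F_{\lambda}$ on $A$ for arbitrarily large $\lambda$. Mere boundedness is not enough
in infinite dimensions, as \cite[Example~3]{Dolg} shows.
\end{remark}

\subsection{Exact Penalization on Compact and Bounded Sets}

Two further criteria are special cases of the lemma. The first one was proved in \cite{Dolg} by means of subnets.

\begin{corollary}[{\cite[Theorem~3.7]{Dolg}}]
Suppose that $A$ is a compact subset of a topological space, and that $f$ and $\varphi$ are l.s.c. on $A$. Then
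$F_{\lambda}$ is exact if and only if it is exact at every point of $\Omega^*$.
\end{corollary}

\begin{proof}
Global minimizers are local ones, which gives necessity. For sufficiency apply Lemma~\ref{LemmaCover} with $K = A$, and
then Proposition~\ref{PrpValue}.
\end{proof}

The function $F_{\lambda}$ is called \textit{exact on a set} $C \subset A$, if $F_{\lambda} \ge f^*$ on $C$ for all
sufficiently large $\lambda$.

\begin{corollary}[{\cite[Theorem~3.18]{Dolg}}]
Under the assumptions of Theorem~\ref{ThMain}, the function $F_{\lambda}$ is exact on every bounded subset of $A$ if
and only if it is exact at every point of $\Omega^*$.
\end{corollary}

\begin{proof}
Exactness on a bounded neighbourhood of $x^* \in \Omega^*$ in $A$ implies exactness at $x^*$. Conversely, the closure
of a bounded subset of $A$ is a compact subset of $A$, to which Lemma~\ref{LemmaCover} applies.
\end{proof}

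\subsection{Exact Penalization under Weaker Semicontinuity}

In the last criterion $f$ need not be l.s.c. at infeasible points, and the existence of global minimizers of
$F_{\lambda}$ is not assumed. The same cover still works.

\begin{theorem}[{\cite[Theorem~3.17]{Dolg}}] \label{ThSublevel}
Suppose that $A$ is a closed subset of a finite dimensional normed space, $\varphi$ is l.s.c. on $A$, and $f$ is l.s.c.
at every point of $\Omega$. Assume that at least one of the following holds:
\begin{enumerate}
\item{$S_{\mu} = \{ x \in A \mid F_{\mu}(x) < f^* \}$ is bounded for some $\mu \ge 0$;}

\item{$\Omega_{\delta} = \{ x \in A \mid \varphi(x) < \delta \}$ is bounded for some $\delta > 0$.}
\end{enumerate}
Then $F_{\lambda}$ is exact if and only if it is exact at every point of $\Omega^*$, and $F_{\nu}$ is bounded below on
$A$ for some $\nu \ge 0$.
\end{theorem}

\begin{proof}
Necessity. For large $\nu$ each point of $\Omega^*$ minimizes $F_{\nu}$ on $A$, and the minimum equals $f^*$.

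Sufficiency. Let $F_{\nu} \ge c$ on $A$, where $c \in \mathbb{R}$. Then
\begin{equation} \label{Minorant}
  F_n(x) \ge c + (n - \nu) \varphi(x) \quad \forall x \in A \quad \forall n \ge \nu.
\end{equation}
The sets $U_n$ cover $\Omega^*$ by local exactness, and $\Omega \setminus \Omega^* \subset U_1$, since
$F_1 \ge f > f^*$ near each point of $\Omega \setminus \Omega^*$. If $x \in A \setminus \Omega$, then for large $n$ the
right-hand side of (\ref{Minorant}), which is l.s.c., exceeds $f^*$ at $x$, so $x \in U_n$. Thus the sets $U_n$
cover $A$.

By (\ref{Minorant}) one has $S_n \subset \Omega_{\delta}$ for large $n$, so the second assumption implies the first.
The closure of the bounded set $S_{\mu}$ is a compact subset of $A$, and hence lies in $U_n$ for some $n \ge \mu$.
On $A \setminus S_{\mu}$ one has $F_n \ge F_{\mu} \ge f^*$. Therefore $F_n \ge f^*$ on $A$, and
Proposition~\ref{PrpValue} completes the proof.
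\end{proof}

\begin{remark}
In \cite{Dolg} the assumption on $f$ in Theorem~\ref{ThSublevel} is worded as lower semicontinuity on $\Omega$. The
proof given there uses it as we do, on neighbourhoods that may contain infeasible points. Semicontinuity of the
restriction of $f$ to $\Omega$ would not suffice. Indeed, take $A = [-1, 1]$, $\varphi(x) = \max\{ x, 0 \}$,
$f(x) = x + 1$ for $x \le 0$, and $f(x) = -1$ for $x > 0$. Then $f^* = 0$, and $F_{\lambda}$ is bounded below on $A$ and
exact at the only optimal solution $x^* = -1$. However, for every $\lambda$ one has $F_{\lambda}(x) < 0$ for small
$x > 0$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{DiPilloGrippo}
G.~Di~Pillo and L.~Grippo.
\newblock Exact penalty functions in constrained optimization.
\newblock {\em SIAM J. Control Optim.}, 27:1333--1360, 1989.

\bibitem{Dolg}
M.~V. Dolgopolik.
\newblock A unifying theory of exactness of linear penalty functions.
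\newblock {\em Optimization}, 65:1167--1202, 2016. arXiv:1802.00404.

\bibitem{DolgUnified}
M.~V. Dolgopolik.
\newblock A unified approach to the global exactness of penalty and augmented Lagrangian functions I: parametric
exactness.
\newblock {\em J. Optim. Theory Appl.}, 176:728--744, 2018. arXiv:1709.07073.

\bibitem{DolgVector}
M.~V. Dolgopolik.
\newblock Exact penalty functions with multidimensional penalty parameter and adaptive penalty updates.
\newblock arXiv:2102.13632, 2021.

\bibitem{DolgWellPosed}
M.~V. Dolgopolik.
\newblock Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained
optimization problems.
\newblock arXiv:2508.16462, 2025.

\bibitem{Eremin}
I.~I. Eremin.
\newblock The penalty method in convex programming.
\newblock {\em Soviet Math. Dokl.}, 8:459--462, 1966.

\bibitem{JiaoPhamTuyen}
L.~Jiao, T.-S. Pham, and N.~V. Tuyen.
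\newblock Exact penalty functions in optimization with unbounded constraint sets.
\newblock arXiv:2507.03424, 2025.

\bibitem{LiuBiPan}
Y.~Liu, S.~Bi, and S.~Pan.
\newblock Equivalent Lipschitz surrogates for zero-norm and rank optimization problems.
\newblock arXiv:1804.11062, 2018.

\bibitem{Rudin}
W.~Rudin.
\newblock {\em Principles of Mathematical Analysis}.
\newblock McGraw-Hill, New York, third edition, 1976.

\bibitem{Zangwill}
W.~I. Zangwill.
\newblock Nonlinear programming via penalty functions.
\newblock {\em Management Sci.}, 13:344--358, 1967.

\end{thebibliography}

\end{document}
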